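# Nearly Minimal Volumetric Spanners for Polynomials: A Power Law on Tori of Dimension Seven and Higher

Claude

*Autonomous unpublished manuscript*

## Abstract

A volumetric spanner lets a learner estimate a reward with \(f\) parameters on a continuous decision set by sampling \(m\ge f\) fixed decisions. The variance of the estimate is governed by a constant \(L^2\). Every feature map admits \(L^2\le f/(m-f+1)\), while univariate polynomials admit \(L=1\) with \(m=f\). We show that this advantage almost disappears for complex polynomials of total degree \(k\) on the torus \(\mathbb T^n\) when \(n\) is large. For fixed \(n\ge7\) and \(f\le m\le 2f\), every choice of \(m\) points has
\[
L^2\ge c\,\min\{k,\ f/(m-f)\}^{\theta}.
\]
Here \(\theta\) is any positive number below an explicit exponent \(\theta_n=1-O(n^{-1/2})\), and \(c>0\) depends only on \(n\) and \(\theta\). For \(m\ge f+f/k\), the exponent is therefore sharp in the limit \(n\to\infty\). The bound also holds for the average prediction variance under arbitrary sampling weights. We deduce a sample complexity lower bound for adaptive best arm identification from a fixed menu of sampling points. We also prove a power law for real polynomials on the cube in dimension at least eight, when one set of points must serve all choices of coordinate degrees within a parameter budget.

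## 1 INTRODUCTION

In a linear-in-parameter bandit with a continuous decision set, the learner must estimate the reward at decisions that it never tries. Bhat and Amballa [2022] do this by repeatedly sampling a volumetric spanner, a notion due to Hazan and Karnin [2016]. The spanner consists of \(m\) feature vectors that represent every other feature vector with coefficients of Euclidean norm at most \(L\). Each round costs \(m\) samples, and the number of rounds in their analysis scales with \(L^2\).

For polynomials on an interval, both quantities can be minimized together. Proposition 5.1 of Bhat and Amballa [2022] characterizes points with \(L=1\) and with \(m\) equal to the number \(f\) of parameters. In the language of interpolation, the squares of the Lagrange polynomials sum to at most one, a property that goes back to Fejér [1932]. Roots of unity have the same property on the circle.

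For an arbitrary feature map, the available guarantee is \(L^2\le f/(m-f+1)\). It cannot be improved at \(m=f\), as the \(f+1\) vertices of a centered regular simplex show. We ask which of these two cases multivariate polynomials resemble. In a fixed number of variables, can one keep \(L\) bounded as the degree grows, using only \(f+o(f)\) points?

**Related work.** The general guarantee comes from the exchange argument for determinant maximization [Madan et al., 2019, Bhaskara et al., 2023]. Bos [1990] studied the exact condition \(L=1\) in several variables.

The closest obstructions concern condition numbers. Kozma et al. [2023] constructed a set with no Riesz basis of exponentials. Ortega-Cerdà [2026] and Wan [2026] proved that discs and triangles have none. Subsequent work shows that a bounded condition number requires a positive proportion of extra points, both for triangular spectra [arXiv:2612.28816] and for polynomials on balls [Huang, 2026]. The preprint [arXiv:2612.33279] compares opposite facets of a spectrum through traces of projections.

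These results concern the extreme eigenvalues of a sampling matrix. The average prediction variance is instead the mean of all \(f\) reciprocal eigenvalues, and it can stay bounded while the condition number diverges. To force it to grow, one needs many small eigenvalues, with a strong enough relation between their number and their size. We know of no earlier proof that \(L\) must be unbounded for total degree interpolation on a torus of any fixed dimension.

**Contributions.**

1. For complex polynomials of total degree \(k\) on \(\mathbb T^n\), with \(n\ge7\), we prove a power lower bound on the average prediction variance of every design with nearly minimal support (Section 3). In particular, the question above has a negative answer. As \(n\to\infty\), the exponent tends to that of the general guarantee.
2. For an associated real bandit model, we show that adaptive sampling cannot avoid this loss when the sampling points come from a fixed menu (Section 4).
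3. For real polynomials on \([-1,1]^n\), with \(n\ge8\), we prove a power lower bound when the degree in each variable is not known in advance (Section 5).

Like Kozma et al. [2023], we use the fact that translating a spectrum does not affect the stability of a sampling set. The other standard ingredients are the submodularity of log-determinants and the packing bound of Welch [1974], in its form for subspaces [Conway et al., 1996]. The new step is to accumulate the packing loss over all scales, both below and above the critical degree.

## 2 PROBLEM SETUP

Let \(\mathcal D\) be compact, and let \(\phi:\mathcal D\to\mathbb C^f\) be a continuous map whose values span \(\mathbb C^f\). Points \(p_1,\dots,p_m\in\mathcal D\), with repetitions allowed, are *\((L,m)\)-volumetric points* if every \(s\in\mathcal D\) has a representation
\[
\phi(s)=\sum_{j=1}^m c_j\phi(p_j),\qquad \|c\|_2\le L.
\]
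For real features this is the definition of Bhat and Amballa [2022].

A *design* \(w\) is a finitely supported probability measure on \(\mathcal D\). Its information matrix is \(G(w)=\int\phi\phi^*\,dw\). If \(G\) is the information matrix of the uniform design on \(p_1,\dots,p_m\), then the least possible value of \(\|c\|_2^2\) is \(\phi(s)^*G^{-1}\phi(s)/m\). Hence, whenever the components of \(\phi\) are orthonormal under a probability measure \(\pi\),
\[
L^2\ \ge\ \frac1m\int\phi^*G^{-1}\phi\,d\pi\ =\ \frac1m\operatorname{tr}G^{-1}. \tag{1}
\]

The following known bound is our benchmark.

**Proposition 2.1.** *For every \(m\ge f\), there exist \((L,m)\)-volumetric points with \(L^2=f/(m-f+1)\).*

**Proof.** Choose the points to maximize \(\det S\), where \(S=\sum_j\phi_j\phi_j^*\) and \(\phi_j=\phi(p_j)\). Fix \(s\) and put \(a=\phi(s)^*S^{-1}\phi(s)\). Replacing \(p_j\) by \(s\) multiplies the determinant by
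\[
(1-\phi_j^*S^{-1}\phi_j)(1+a)+|\phi_j^*S^{-1}\phi(s)|^2\le1.
\]
Summing over \(j\) gives \((m-f)(1+a)+a\le m\), so \(a\le f/(m-f+1)\). □

Our main example is \(\mathcal D=\mathbb T^n\), where \(\mathbb T\) is the unit circle, with
\[
\phi(z)=(z^\alpha)_{\alpha\ge0,\ \alpha_1+\dots+\alpha_n\le k},\qquad f=\binom{k+n}{n}. \tag{2}
\]
These features are orthonormal under the uniform probability measure \(dz\). We always assume \(k\ge1\) and \(f\le m\le2f\), and we measure the redundancy by
\[
\rho=\max\Big\{\frac{m-f}{f},\ \frac1k\Big\}. \tag{3}
\]

To define the exponent, let \(n\ge2\) and \(0<u<1/2\), and set
\[
\kappa_n(u)=u\ln\frac{n}{(n+1)(1-u)},\qquad
\beta(u)=(1-2u)\ln(1-2u)-2(1-u)\ln(1-u),
\]
\[
\theta_n=-1+\sup_{0<u<1/2}\frac{2\kappa_n(u)}{\beta(u)}. \tag{4}
\]
Comparing power series gives \(\beta(u)\ge-u\ln(1-u)>0\), so \(-1<\theta_n\le1\). The sequence \(\theta_n\) is nondecreasing. The choice \(u=1/3\) gives
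\[
\theta_7\ge\frac{\ln(441/256)}{\ln(432/256)}-1>0.
\]
The choices \(u=1/4\) and \(u=1/8\) give \(\theta_{20}>0.4\) and \(\theta_{100}>0.7\). Finally, \(\beta(u)=u^2+O(u^3)\) and \(\kappa_n(u)\ge u^2-u/n\), so \(u=n^{-1/2}\) gives \(\theta_n=1-O(n^{-1/2})\).

## 3 LOWER BOUND FOR POLYNOMIAL FEATURES

Our first result shows that a design with few points has many small eigenvalues. We use the convention \(1/0=\infty\).

**Theorem 3.1.** *Let \(n\ge2\) and \(\theta<\theta_n\). There is \(c=c(n,\theta)>0\) with the following property. If \(w\) is a design on \(\mathbb T^n\) with at most \(m\) support points, and \(\lambda_1\le\dots\le\lambda_f\) are the eigenvalues of \(G(w)\) for the features (2), then*
\[
\sum_{i=1}^{\lceil\rho f\rceil}\frac1{\lambda_i}\ \ge\ c\,f\rho^{-\theta}. \tag{5}
\]

The proof is in Appendices A and B. For comparison, the uniform design on a fine grid has \(G=I\). Thus, when \(\theta>0\), restricting the support multiplies the average prediction variance by at least \(c\rho^{-\theta}\).

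Let \(L_*(n,k,m)\) be the infimum of those \(L\) for which the features (2) have \((L,m)\)-volumetric points.

**Theorem 3.2.** *Let \(n\ge7\) and \(0<\theta<\theta_n\). There is \(c=c(n,\theta)>0\) such that*
\[
c\,\rho^{-\theta}\ \le\ L_*(n,k,m)^2\ \le\ \frac{f}{m-f+1} \tag{6}
\]
*for all \(k\ge1\) and \(f\le m\le2f\). Moreover, the Lagrange polynomials \(l_1,\dots,l_f\) of every unisolvent set in \(\mathbb T^n\) satisfy*
\[
\int_{\mathbb T^n}\sum_{j=1}^f|l_j(z)|^2\,dz\ \ge\ c\,k^{\theta}. \tag{7}
\]

**Proof.** The lower bound in (6) follows from (1), (5) and \(m\le2f\). The upper bound is Proposition 2.1. When \(m=f\), the coefficients representing \(\phi(z)\) are the numbers \(l_j(z)\). The integral in (7) therefore equals \(\operatorname{tr}G^{-1}/f\), and (5) applies with \(\rho=1/k\). □

For \(m\ge f+f/k\), inequality (6) places \(L_*^2\) between \(c\rho^{-\theta}\) and \(\rho^{-1}\). Hence the exponent in Proposition 2.1 cannot be lowered by any amount independent of \(n\), even for the features (2). At \(m=f\), inequality (7) rules out bounded and polylogarithmic values of \(L\).

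The idea behind Theorem 3.1 is as follows. The exponents in (2) fill a simplex with \(n+1\) facets. Shrink it until the sampled monomials leave about \(d\) dimensions of \(\mathbb C^m\) unused. Moving any one facet outward adds a subspace of dimension about \(ud\) within this unused space. If \((n+1)u>1\), these subspaces cannot be pairwise orthogonal, so moving two facets at once causes a definite loss of determinant.

Enlarging the simplex produces the same loss among the polynomials that vanish at the sampling points. Both losses recur at every scale between \(\rho f\) and \(f\). Each accounts for half of \(1+\theta_n\), and both are needed to make \(\theta_n\) positive.

## 4 SAMPLE COMPLEXITY WITH A FIXED MENU

Consider decisions \(s=(\omega,z)\in\mathbb T\times\mathbb T^n\) with mean reward
\[
g_\mu(\omega,z)=\operatorname{Re}\big(\omega\,\mu^*\phi(z)\big),\qquad\mu\in\mathbb C^f,
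\]
where \(\phi\) is given by (2). Observations have independent \(\mathcal N(0,\sigma^2)\) noise. This is a real linear-in-parameter model with \(2f\) parameters.

An algorithm is *\((\varepsilon,\delta)\)-PAC* if, for every \(\mu\), it stops at an almost surely finite time \(\tau\) and returns an \(\varepsilon\)-optimal decision with probability at least \(1-\delta\). It *uses a menu of size \(m\)* if all the values of \(z\) that it samples lie in a fixed set of at most \(m\) points. Its choice of phases, allocation of samples and stopping rule may be adaptive, and it may return any decision.

**Theorem 4.1.** *Let \(n\ge7\), \(0<\theta<\theta_n\), \(f\le m\le2f\), \(\varepsilon>0\) and \(0<\delta<1/4\).*

1. *Every \((\varepsilon,\delta)\)-PAC algorithm that uses a menu of size \(m\) satisfies, at \(\mu=0\),*
\[
\mathbb E_0[\tau]\ \ge\ c(n,\theta)\,\rho^{-\theta}\,\frac{\sigma^2f}{\varepsilon^2}\ln\frac1{4\delta}.
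\]
2. *Some \((\varepsilon,\delta)\)-PAC algorithm uses a menu of size \(m\) and always takes*
\[
2m\left\lceil\frac{f}{m-f+1}\cdot\frac{32\sigma^2}{\varepsilon^2}\ln\frac{(7k)^n}{\delta}\right\rceil
\]
*samples.*

The proof is in Appendix C. As \(\delta\to0\), a menu of size \(2f\) permits \(O(\sigma^2f\varepsilon^{-2}\ln(1/\delta))\) samples. For \(m\ge f+f/k\), the optimal worst-case cost is this quantity times a factor between the orders \(\rho^{-\theta}\) and \(\rho^{-1}\).

## 5 REAL POLYNOMIALS WITH UNKNOWN DEGREES

For a vector \(a\) of positive integers, let \(\phi_a\) list the monomials on \([-1,1]^n\) whose degree in the \(i\)th variable is less than \(a_i\). There are \(a_1\cdots a_n\) of them. If \(a\) is known, a product of univariate Fejér sets gives a minimal spanner with \(L=1\).

Suppose instead that the learner knows only a budget for the number of parameters. One set of points must then serve several models, as in the universal discretization of Temlyakov [2018].

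**Theorem 5.1.** *Let \(n\ge8\), \(0<\theta<\theta_{n-1}\) and \(k\ge3\). Put \(f=k^n\), let \(f\le m\le2f\), and define \(\rho\) by (3). Suppose \(p_1,\dots,p_m\in[-1,1]^n\) are \((L,m)\)-volumetric points for every \(\phi_a\) with \(a_1\cdots a_n\le f\) and \(\max_i a_i\le3k\). Then*
\[
L^2\ge c(n,\theta)\,\rho^{-\theta}.
\]

The proof is in Appendix A.

## 6 CONCLUSION

On tori of dimension at least seven, nearly minimal spanners for total degree polynomials must amplify noise by a power of the inverse redundancy. In high dimension, the exponent approaches the worst possible for any feature map.

Several questions remain open. We do not determine whether \(L_*(n,k,f)\) is bounded for \(2\le n\le6\), or the exact exponent for fixed \(n\). At \(m=f\), a gap remains between the bounds \(ck^\theta\) and \(f\). Our results also give no lower bound for a single real total degree model on a cube or ball.

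## A PROOFS OF THEOREMS 3.1 AND 5.1

Both theorems follow from a statement about a family of overlapping near-bases. Given vectors \(v_\alpha\in\mathbb C^m\) and a finite index set \(A\), let \(V_A\) have columns \(v_\alpha\), \(\alpha\in A\), and put
\[
G_A=V_A^*V_A,\qquad S_A=V_AV_A^*.
\]
For a positive semidefinite matrix \(H\), let \(\|H\|_{(q)}\) be the sum of its \(q\) largest eigenvalues, or of all its eigenvalues if there are fewer than \(q\). For \(x\in\mathbb R^M\), write \(\langle x\rangle=x_1+\dots+x_M\).

**Proposition A.1.** *Let \(M\ge3\), \(\theta<\theta_{M-1}\) and \(C_0\ge1\). Let \(f\) be a positive integer, \(\rho\in[1/f,1]\), \(r=\lceil\rho f\rceil\), \(\lambda\in(0,1]\) and \(m\le(1+\rho)f\). Suppose each index \(\alpha\) in a finite set has a vector \(v_\alpha\in\mathbb C^m\) with \(\|v_\alpha\|_2\le1\), and a label \(\xi_\alpha\in\mathbb R^M\). Define*
\[
A(x)=\{\alpha:\ \xi_\alpha\le x\text{ coordinatewise}\}.
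\]
*Assume the following for every \(x\in[-1,1]^M\).*

1. *\(\big|\,|A(x)|-f(1+\langle x\rangle)\big|\le C_0f(\langle x\rangle^2+\rho)\).*
2. *If \(\langle x\rangle=0\), then \(G_{A(x)}\) is invertible and \(\|G_{A(x)}^{-1}\|_{(r)}\le r/\lambda\).*

*Then \(\lambda\le C\rho^{1+\theta}\), where \(C\) depends only on \(M\), \(\theta\) and \(C_0\).*

We apply the proposition first and prove it in Appendix B.

**Proof of Theorem 3.1.** We may assume that \(G(w)\) is invertible. List the support as \(z_1,\dots,z_m\), adding points of weight zero if needed. Take \(M=n+1\), and for \(\alpha\in\mathbb Z^n\) set
\[
v_\alpha=(\sqrt{w_j}\,z_j^\alpha)_{j\le m},\qquad
\xi_\alpha=\frac nk\big(-\alpha_1,\dots,-\alpha_n,\ \alpha_1+\dots+\alpha_n-k\big).
\]
Keep the finitely many indices with \(\xi_\alpha\le(1,\dots,1)\). Each \(v_\alpha\) is a unit vector.

For \(x\in[-1,1]^M\), the set \(A(x)\) is an integer translate of the set of exponents of total degree at most
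\[
k'=k+\sum_{i=1}^{n+1}\lfloor kx_i/n\rfloor,
\]
and is empty if \(k'<0\). Therefore
\[
|A(x)|=f\big((1+\langle x\rangle/n)_+^n+O_n(1/k)\big).
\]
This gives the first assumption, since \(\rho\ge1/k\ge1/f\).

If \(\langle x\rangle=0\), then \(k'\le k\). Translating an index set multiplies \(V_A\) on the left by a diagonal unitary matrix, which leaves \(G_A\) unchanged. Thus \(G_{A(x)}\) is a principal submatrix of the complex conjugate of \(G(w)\). By Cauchy interlacing, the second assumption holds with
\[
\lambda=r\Big/\sum_{i\le r}\lambda_i^{-1}.
\]
We have \(\lambda\le1\) because \(\operatorname{tr}G(w)=f\). Proposition A.1 gives \(\sum_{i\le r}\lambda_i^{-1}\ge r\rho^{-1-\theta}/C\), which implies (5). □

**Proof of Theorem 5.1.** Let \(T_\alpha\) be the product Chebyshev polynomials, normalized to be orthonormal under the product arcsine distribution. They satisfy \(|T_\alpha|\le2^{n/2}\) on the cube. Take \(M=n\), and for \(0\le\alpha_i<3k\) set
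\[
v_\alpha=(2^nm)^{-1/2}\big(T_\alpha(p_j)\big)_{j\le m},\qquad
\xi_\alpha=\Big(\ln\frac{\alpha_i+1}{k}\Big)_{i\le n}.
\]
For \(x\in[-1,1]^n\), the set \(A(x)\) indexes a basis of the model with \(a_i=\lfloor ke^{x_i}\rfloor\). Its size is \(f(e^{\langle x\rangle}+O_n(1/k))\), which gives the first assumption.

If \(\langle x\rangle=0\), this model is among those covered by the hypothesis. The volumetric property is unaffected by a change of basis, so (1) yields
\[
\operatorname{tr}G_{A(x)}^{-1}\le2^nmL^2\le2^{n+1}fL^2.
\]
The second assumption holds with \(\lambda=r/(2^{n+1}fL^2)\). Here \(\lambda\le1\), because \(\operatorname{tr}G_{A(0)}^{-1}\ge f\ge r\). Proposition A.1 now gives \(L^2\ge c\rho^{-\theta}\). □

## B PROOF OF PROPOSITION A.1

Two facts from linear algebra are needed. The first converts the subspace packing bound into a determinant inequality.

**Lemma B.1.** *Let \(X_1,\dots,X_M\) be matrices with \(q\ge1\) columns each, all lying in a subspace of dimension at most \(d\). Suppose that \(X_{ij}=[X_i,X_j]\) has full column rank for all \(i<j\). Then*
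\[
\operatorname*{avg}_{i<j}\ \ln\frac{\det(X_i^*X_i)\det(X_j^*X_j)}{\det(X_{ij}^*X_{ij})}
\ \ge\ q\ln\frac{M-1}{M(1-q/d)}.
\]

**Proof.** The ratios do not change if each \(X_i\) is multiplied on the right by an invertible matrix. We may thus assume \(X_i^*X_i=I\). Put \(P_i=X_iX_i^*\). By the arithmetic-geometric mean inequality, the term for \(i,j\) satisfies
\[
-\ln\det(I-X_i^*P_jX_i)\ \ge\ -q\ln\big(1-\operatorname{tr}(P_iP_j)/q\big).
\]
The matrix \(\sum_iP_i\) has trace \(Mq\) and rank at most \(d\). Its square therefore has trace at least \(M^2q^2/d\), which gives
\[
\operatorname*{avg}_{i<j}\frac{\operatorname{tr}(P_iP_j)}q\ \ge\ \frac{Mq/d-1}{M-1}.
\]
The claim follows because \(y\mapsto-\ln(1-y)\) is convex and increasing. □

**Lemma B.2.** *For \(t>0\) and positive definite \(H\), put \(E(H)=\ln\det(I+tH^{-1})\). Suppose \(H'\) is obtained from \(H\) either by deleting \(q\) rows and the corresponding columns, or by adding a positive semidefinite matrix of rank at most \(q\). Then*
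\[
0\le E(H)-E(H')\le t\|H^{-1}\|_{(q)}.
\]

**Proof.** List eigenvalues in increasing order. In both cases interlacing gives \(\lambda_i(H)\le\lambda_i(H')\le\lambda_{i+q}(H)\), whenever the terms are defined. Hence
\[
0\le E(H)-E(H')\le\sum_{i\le q}\ln\big(1+t/\lambda_i(H)\big)\le t\|H^{-1}\|_{(q)}.\qquad□
\]

**Proof of Proposition A.1.** We may assume \(\theta>-1\). Fix \(u\in(0,1/2)\) such that \(\kappa=\kappa_{M-1}(u)\) and \(\beta=\beta(u)\) satisfy \(2\kappa/\beta>1+\theta\). Let \(\eta>0\) be a small constant, chosen at the end. Constants in \(O(\cdot)\) depend only on \(M\), \(u\) and \(C_0\), and in particular not on \(\eta\).

Set
\[
t=\eta\lambda,\qquad b=\ln(1+1/t),\qquad
F(A)=\ln\det(I+G_A/t)=\ln\det(I+S_A/t).
\]
Adjoining a vector \(v\) of norm at most one increases \(F(A)\) by
\[
\ln\big(1+v^*(tI+S_A)^{-1}v\big)\in[0,b].
\]
This increment decreases as \(A\) grows. Thus \(F\) is monotone and submodular, and changing one index changes \(F\) by at most \(b\). Our aim is a lower bound on \(b\).

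Call \(A(x)\) *critical* if \(x\in[-1,1]^M\) and \(\langle x\rangle=0\). By the second assumption and interlacing, every subset \(A\) of a critical set satisfies
\[
t\|G_A^{-1}\|_{(q)}\le\eta\max\{q,r\}\le\eta(q+r)\qquad\text{for all }q. \tag{8}
\]
We will also use \(A(x)\cap A(y)=A(\min\{x,y\})\), where the minimum is coordinatewise.

Let \(e_1,\dots,e_M\) be the coordinate vectors, let \(\bar e=(1/M,\dots,1/M)\), and define
\[
\Delta(y,a)=\operatorname*{avg}_{i<j}\Big[F(A(y+ae_i))+F(A(y+ae_j))-F(A(y))-F(A(y+ae_i+ae_j))\Big].
\]
In Steps 1 and 2, fix \(x\in[-1/2,1/2]^M\) with \(\langle x\rangle=0\), and a scale \(h\in[\rho/\eta,\eta]\). Write \(N_h=f(h^2+\rho)\). Both \(N_h\) and \(r\) are at most \(2\eta fh\). We will show that, for either choice of sign,
\[
\Delta(x\mp h\bar e,\ \pm uh)\ \ge\ fh\big(\kappa-O(\eta)\big)-O(bN_h). \tag{9}
\]

*Step 1: below the critical level.* Put \(y=x-h\bar e\) and \(K=A(y)\). The sets \(A(y+uhe_i)\setminus K\) are disjoint, and each has size \(fuh+O(N_h)\). Choose subsets \(R_i\) of them with a common size \(q=fuh+O(N_h)\).

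The sets \(K\cup R_i\) and \(K\cup R_i\cup R_j\) are contained in \(A(y+uhe_i)\) and \(A(y+uhe_i+uhe_j)\), respectively. In each case, \(O(N_h)\) indices are missing. Since \(2u<1\), each of these sets lies in a critical set.

Let \(X_i\) be the projection of \(V_{R_i}\) onto the orthogonal complement of the range of \(V_K\). This complement has dimension
\[
m-|K|\le fh+O(N_h).
\]
The Schur complement formula gives \(\det G_{K\cup R_i}=\det G_K\det(X_i^*X_i)\), and similarly for pairs. Apply Lemma B.1 with \(q=fh(u+O(\eta))\) and \(d=fh(1+O(\eta))\) to obtain
\[
\operatorname*{avg}_{i<j}\ \ln\frac{\det G_{K\cup R_i}\det G_{K\cup R_j}}{\det G_K\det G_{K\cup R_i\cup R_j}}
\ \ge\ fh\big(\kappa-O(\eta)\big). \tag{10}
\]

Now use the identity
\[
F(A)=\ln\det G_A-|A|\ln t+E(G_A).
\]
In the four-term combination corresponding to (10), the cardinalities cancel. By Lemma B.2 and (8), the terms involving \(E\) contribute
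\[
\big[E(G_{K\cup R_i})-E(G_K)\big]-\big[E(G_{K\cup R_i\cup R_j})-E(G_{K\cup R_j})\big]\ \ge\ -\eta(q+r).
\]
This is \(-O(\eta fh)\). Restoring the missing indices costs \(O(bN_h)\), and (9) follows for the upper signs.

*Step 2: above the critical level.* Put \(y=x+h\bar e\). The sets \(A(y)\setminus A(y-uhe_i)\) have size \(fuh+O(N_h)\). Their pairwise unions have size \(2fuh+O(N_h)\), so their pairwise intersections have size \(O(N_h)\). Choose disjoint subsets \(R_i\) of them with a common size \(q=fuh+O(N_h)\).

For each \(i<j\), the set \(A(y)\setminus(R_i\cup R_j)\) contains a critical set \(A_{ij}\), because \(2u<1\). Adjoin, as auxiliary columns with new indices, an orthonormal basis of the orthogonal complement of the range of \(V_{A_{ij}}\). Since \(m-|A_{ij}|=O(\rho f)\), this adds \(O(N_h)\) columns over all pairs. Let \(B\) consist of \(A(y)\) and all the auxiliary indices.

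The matrix \(S_{B\setminus(R_i\cup R_j)}\) dominates a matrix whose eigenvalues are those of \(G_{A_{ij}}\) together with some ones. It is therefore invertible. By (8) and \(t\le\eta\),
\[
t\big\|S_{B\setminus(R_i\cup R_j)}^{-1}\big\|_{(q)}\le\eta(2q+r). \tag{11}
\]

Let \(Z=I-V_B^*S_B^{-1}V_B\) be the orthogonal projection onto \(\ker V_B\). Its rank satisfies
\[
|B|-m\le|B|-|A_{12}|\le fh+O(N_h).
\]
For \(R\subseteq B\), let \(Z_R\) consist of the columns of \(Z\) indexed by \(R\). Then
\[
\frac{\det S_{B\setminus R}}{\det S_B}=\det(I-V_R^*S_B^{-1}V_R)=\det(Z_R^*Z_R).
\]
In particular, \(Z_{R_i\cup R_j}\) has full column rank. Lemma B.1, applied to \(X_i=Z_{R_i}\), gives
\[
\operatorname*{avg}_{i<j}\ \ln\frac{\det S_{B\setminus R_i}\det S_{B\setminus R_j}}{\det S_B\det S_{B\setminus(R_i\cup R_j)}}
\ \ge\ fh\big(\kappa-O(\eta)\big). \tag{12}
\]

For the sets in (12) we have
\[
F(A)=\ln\det S_A-m\ln t+E(S_A).
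\]
The terms \(m\ln t\) cancel. By Lemma B.2 and (11), the terms involving \(E\) contribute at least \(-\eta(2q+r)\). Finally, each set in (12) differs in \(O(N_h)\) indices from the corresponding set in \(\Delta(y,-uh)\). This proves (9) for the lower signs.

*Step 3: reduction to one variable.* Fix a smooth probability density \(\chi\) on the hyperplane \(\langle x\rangle=0\), supported in \([-1/2,1/2]^M\). With integrals taken over that hyperplane, define for small \(y\) and \(c\)
\[
\Phi(y)=\frac1f\int\chi(x)F(A(x+y))\,dx,\qquad\Psi(c)=\Phi(c\bar e).
\]
We claim that there is a linear function \(\ell\) such that
\[
\Phi(y)=\Psi(\langle y\rangle)+\ell(y)+O\big(b(\|y\|^2+\rho)\big). \tag{13}
\]
Write \(y=y^0+c\bar e\), where \(c=\langle y\rangle\). A change of variables gives
\[
\Phi(y)-\Psi(c)=\frac1f\int\big(\chi(x-y^0)-\chi(x)\big)F(A(x+c\bar e))\,dx.
\]
The sets \(A(x+c\bar e)\) and \(A(x)\) are nested and differ in \(O(f(|c|+\rho))\) indices. Replacing the former by the latter thus costs \(O(b\|y\|(\|y\|+\rho))\). Next expand \(\chi\) to first order. Since \(0\le F(A(x))\le O(bf)\), the remainder costs \(O(b\|y\|^2)\). The remaining term is linear in \(y\), which proves (13).

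Linear functions cancel in \(\Delta\). Consequently,
\[
\frac1f\int\chi(x)\Delta(x+c\bar e,a)\,dx
=2\Psi(c+a)-\Psi(c)-\Psi(c+2a)+O\big(b(c^2+a^2+\rho)\big). \tag{14}
\]
Define
\[
J(h)=\frac{2\Psi(0)-\Psi(h)-\Psi(-h)}h.
\]
Average the two inequalities (9) using (14), add them, and divide by \(h\). For \(\rho/\eta\le h\le\eta\), the result is
\[
J(h)-2(1-u)J\big((1-u)h\big)+(1-2u)J\big((1-2u)h\big)
\ \ge\ 2\kappa-O(\eta)-O\big(b(h+\rho/h)\big). \tag{15}
\]

*Step 4: the range of \(J\).* Let \((1-2u)\rho/\eta\le h\le\eta\). Since \(\Psi\) is nondecreasing, the first assumption gives
\[
J(h)\le\frac{\Psi(0)-\Psi(-h)}h\le b\big(1+O(h+\rho/h)\big).
\]
For a lower bound, take \(y=x-h\bar e\). The sets \(A(y+he_i)\) and \(A(y+he_j)\) intersect in \(A(y)\). Their union misses only \(O(N_h)\) indices of \(A(y+he_i+he_j)\). Submodularity gives \(\Delta(y,h)\ge-O(bN_h)\), and (14) turns this into \(J(h)\ge-O(b(h+\rho/h))\). Hence
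\[
-O(\eta b)\le J(h)\le b+O(\eta b). \tag{16}
\]

*Step 5: summation over scales.* Put \(\nu_0=\ln(\rho/\eta)\) and \(\nu_1=\ln\eta\). If \(\nu_1-\nu_0<2/\eta\), then \(\rho\) is bounded below in terms of \(\eta\), and the conclusion follows from \(\lambda\le1\). Otherwise, define the trapezoidal weight
\[
W(\nu)=\min\{1,\ \eta(\nu-\nu_0)_+,\ \eta(\nu_1-\nu)_+\}.
\]
Substitute \(h=e^\nu\) in (15), multiply by \(W(\nu)\), and integrate. We have
\[
\int W\,d\nu=\nu_1-\nu_0-\frac1\eta,\qquad
\int_{\nu_0}^{\nu_1}(e^\nu+\rho e^{-\nu})\,d\nu\le2\eta.
\]
The integrated right side is therefore at least
\[
\big(2\kappa-O(\eta)\big)\Big(\nu_1-\nu_0-\frac1\eta\Big)-O(\eta b). \tag{17}
\]

Let \(a_1=-\ln(1-u)\) and \(a_2=-\ln(1-2u)\), so that \(\beta=2(1-u)a_1-(1-2u)a_2\). The integrated left side equals
\[
\int J(e^\nu)\Big[W(\nu)-2(1-u)W(\nu+a_1)+(1-2u)W(\nu+a_2)\Big]\,d\nu. \tag{18}
\]
The bracket is supported in \([\nu_0-a_2,\nu_1]\), where (16) holds. It equals \(-\beta W'(\nu)\) whenever \(W\) is affine on \([\nu,\nu+a_2]\). The remaining values of \(\nu\) lie in four intervals of length \(a_2\), on which both the bracket and \(W'\) are \(O(\eta)\). Thus (18) equals
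\[
-\beta\int J(e^\nu)W'(\nu)\,d\nu+O(\eta b).
\]
The positive and negative parts of \(W'\) each have integral one. By (16), this expression is at most \((\beta+O(\eta))b\).

Comparison with (17) gives
\[
\big(\beta+O(\eta)\big)\,b\ \ge\ \big(2\kappa-O(\eta)\big)\Big(\ln\frac1\rho-2\ln\frac1\eta-\frac1\eta\Big).
\]
Since \(2\kappa/\beta>1+\theta\), we can fix \(\eta\), depending only on \(M\), \(\theta\) and \(C_0\), so that
\[
b\ge(1+\theta)\ln(1/\rho)-C'
\]
for a constant \(C'\) with the same dependence. Finally, \(e^b=1+1/(\eta\lambda)\le2/(\eta\lambda)\), and so \(\lambda\le C\rho^{1+\theta}\). □

## C PROOF OF THEOREM 4.1

We use the standard change of measure inequality; see Kaufmann et al. [2016], and Bhat and Amballa [2022] for continuous decision sets. If \(\mathbb E_0[\tau]<\infty\) and the event \(\mathcal E\) is determined at time \(\tau\), then
\[
\frac1{2\sigma^2}\,\mathbb E_0\sum_{i\le\tau}g_\mu(s_i)^2\ \ge\ \operatorname{kl}\big(\mathbb P_0(\mathcal E),\mathbb P_\mu(\mathcal E)\big), \tag{19}
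\]
where \(\operatorname{kl}\) is the relative entropy of Bernoulli distributions.

**Proof of Theorem 4.1.** For the first statement, we may assume \(T=\mathbb E_0[\tau]<\infty\). Let \(z_1,\dots,z_m\) be the menu. Let \(T_j\) be the expected number of samples with \(z=z_j\) under \(\mu=0\), and let \(\hat s\) be the output.

Take any \(\mu\) with \(\|\mu^*\phi\|_\infty=2\varepsilon\). Because the phase \(\omega\) is free, both \(g_\mu\) and \(g_{-\mu}\) have maximum \(2\varepsilon\). After replacing \(\mu\) by \(-\mu\) if necessary, the event \(\mathcal E=\{g_\mu(\hat s)\le0\}\) has \(\mathbb P_0(\mathcal E)\ge1/2\). The PAC property gives \(\mathbb P_\mu(\mathcal E)\le\delta\). Since \(\operatorname{kl}(1/2,\delta)\ge\frac12\ln\frac1{4\delta}\), inequality (19) and homogeneity imply
\[
\sum_jT_j|\mu^*\phi(z_j)|^2\ \ge\ \frac{\sigma^2}{4\varepsilon^2}\ln\Big(\frac1{4\delta}\Big)\|\mu^*\phi\|_\infty^2\qquad\text{for all }\mu.
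\]
Hence \(T>0\), and the design \(w_j=T_j/T\) has an invertible information matrix \(G\) satisfying
\[
\phi(z)^*G^{-1}\phi(z)=\sup_{\mu\ne0}\frac{|\mu^*\phi(z)|^2}{\mu^*G\mu}\le\frac{4\varepsilon^2T}{\sigma^2\ln(1/(4\delta))}.
\]
The left side has integral \(\operatorname{tr}G^{-1}\) over the torus. Theorem 3.1 now gives the first statement.

For the second statement, we use a fixed-horizon version of the spanner sampling scheme of Bhat and Amballa [2022]. Choose \(z_1,\dots,z_m\) as in Proposition 2.1, and put \(B=[\phi(z_1),\dots,\phi(z_m)]\). Sample each of the decisions \((1,z_j)\) and \((-\mathrm i,z_j)\) exactly \(R\) times. The sample means estimate the real and imaginary parts of \(\mu^*\phi(z_j)\). Combine them into a complex estimate \(Y_j\), and set
\[
\hat p(z)=\sum_jc_j(z)Y_j,\qquad c(z)=B^*(BB^*)^{-1}\phi(z).
\]

The error \(e=\hat p-\mu^*\phi\) is a polynomial of total degree at most \(k\). At each \(z\), its real and imaginary parts are independent centered Gaussians with a common variance at most \(\sigma^2L^2/R\). Therefore
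\[
\mathbb P\big(|e(z)|>\varepsilon/4\big)\le\exp\Big(-\frac{R\varepsilon^2}{32\sigma^2L^2}\Big).
\]
Consider the grid of \((7k)^n\) points whose coordinates are \(7k\)th roots of unity. Every point of the torus is within angle \(\pi/(7k)\) of a grid point in each coordinate. Along the line joining them in angle coordinates, parametrized so that the segment is \([0,1]\), the function \(e\) has exponential type at most \(\pi/7<1/2\). Bernstein's inequality then gives \(\|e\|_\infty\le2\max_{\rm grid}|e|\).

Take \(R=\lceil32\sigma^2L^2\varepsilon^{-2}\ln((7k)^n/\delta)\rceil\). By a union bound, \(\|e\|_\infty\le\varepsilon/2\) with probability at least \(1-\delta\). On this event, any maximizer of \(\operatorname{Re}(\omega\hat p(z))\) is \(\varepsilon\)-optimal. The algorithm takes \(2mR\) samples, as claimed. □
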